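\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\smin}{\sigma_{\min}(W)}
\newcommand{\kb}{\bar{\kappa}(W)}

\title{Sharp Robustness Bounds for Pure-Pixel Identification\\ with Approximate Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the robustness of the successive projection algorithm (SPA) depends on the accuracy of its minimum volume ellipsoid preconditioner. Suppose that the underlying semidefinite program (SDP) is solved up to a factor $\alpha\in(0,1]$. For $r$ endmembers, Gillis and Ma proved that SPA tolerates relative noise of order $\min(r^{-3/2},\alpha^{3/2}r^{-1/2})$, and that its error is amplified by at most $\mathcal{O}(\alpha^{-3/2})$. We improve these bounds to $\min(r^{-1/2},\alpha)$ and $\mathcal{O}(\alpha^{-1})$, and show that both are tight. In this range of noise, the $s$th largest error is amplified by only $\mathcal{O}(\alpha^{-1/s})$, which is tight for every $s\le r/2$. We also give a guarantee whose noise condition does not involve $\alpha$: at relative noise of order $r^{-1/2}$, all but $\log(1/\alpha)$ endmembers satisfy the error bound of the exact SDP, up to a constant. Finally, $\mathcal{O}(\log r)$ safeguarded rounds of SPA-based preconditioning, started from any invertible preconditioner, remove the dependence on $\alpha$ for all endmembers.
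\end{abstract}

\section{Introduction}

A hyperspectral image with $m$ bands and $n$ pixels can be stored as an $m$-by-$n$ matrix. In the \emph{linear mixing model}, this matrix is close to a product $WH$. The columns of $W$ are the spectra of $r$ materials, the endmembers, and each column of $H$ lists their abundances in one pixel. Estimating $W$ from the image becomes tractable when every endmember has a pure pixel. The problem is then also known as near-separable nonnegative matrix factorization (NMF); see \cite{AGKM,Ma14}. We use the standard model.

\begin{assumption}[Near-Separable Matrix]\label{ass}
We have $\tilde X=WH+N\in\mathbb{R}^{m\times n}$, where $W\in\mathbb{R}^{m\times r}$ has rank $r\ge2$, $H=[I_r,H']\Pi\ge0$ for a permutation $\Pi$, every column $h_j$ of $H$ satisfies $\|h_j\|_1\le1$, and $\max_j\|N(:,j)\|_2\le\epsilon$.
\end{assumption}

We write $\tilde x_j$ for the columns of $\tilde X$, $e_l$ for the unit vectors, and
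\[
K(W)=\max_l\|W(:,l)\|_2,\qquad \kb=\frac{K(W)}{\smin}\le\frac{\sigma_{\max}(W)}{\smin}=\kappa(W).
\]
Given extracted indices $p_1,\dots,p_r$ and a permutation $\pi$ matching them with the endmembers, we denote by $\err_1\ge\dots\ge\err_r$ the numbers $\|\tilde x_{p_k}-W(:,\pi(k))\|_2$ in nonincreasing order. Since $\|h_j-e_l\|_1\le2(1-h_j(l))$, errors are controlled by abundances:
\begin{equation}\label{abund}
\|\tilde x_j-W(:,l)\|_2\le\epsilon+2\,(1-h_j(l))\,K(W).
\end{equation}

\subsection{Successive Projection Algorithm}

SPA repeatedly extracts a longest column and projects it out; see Alg.~\ref{spa}. All our upper bounds hold however ties are broken.

\renewcommand{\thealgorithm}{SPA}
\begin{algorithm}[ht!]
\caption{-- Successive Projection Algorithm \cite{MC01}\label{spa}}
\begin{algorithmic}[1]
\REQUIRE Matrix $R$ of rank at least $r$.
\ENSURE Indices $\mathcal{K}=\{p_1,\dots,p_r\}$.
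\FOR{$k=1,\dots,r$}
\STATE Choose $p_k\in\argmax_j\|R(:,j)\|_2$ and let $q_k=R(:,p_k)/\|R(:,p_k)\|_2$.
\STATE $R\leftarrow(I-q_kq_k^T)R$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{GV14}, Th.~3]
Under Assumption~\ref{ass}, if $\epsilon\le\mathcal{O}\big(\frac{\smin}{\sqrt r\,\kappa^2(W)}\big)$, then SPA applied on $\tilde X$ achieves $\err_1\le\mathcal{O}(\epsilon\,\kappa^2(W))$.
\end{theorem}

As usual, $\mathcal{O}(\cdot)$ in a hypothesis stands for a sufficiently small absolute constant times its argument.

\subsection{Preconditioning}

Let $m=r$ (see Remark~\ref{tall} for $m>r$). To reduce the effect of $\kappa(W)$, Gillis and Vavasis \cite{GV15} compute the smallest ellipsoid that is centered at the origin and contains the data,
\begin{equation}\label{sdp}
A^*=\argmax_{A\succeq0}\ \det(A)\quad\text{such that}\quad\tilde x_j^TA\tilde x_j\le1\ \ \forall j .
\end{equation}
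They factor $A^*=Q^TQ$ and run SPA on $Q\tilde X$. They prove that $\err_1\le\mathcal{O}(\epsilon\kappa(W))$ when $\epsilon\le\mathcal{O}(\smin/r^{3/2})$.

A feasible $A$ is an \emph{$\alpha$-approximate solution} of \eqref{sdp}, for $0<\alpha\le1$, if $\det(A)\ge\alpha\det(A^*)$. Our starting point is the main result of Gillis and Ma.

\begin{theorem}[\cite{GM15}, Th.~4]\label{gm}
Let Assumption~\ref{ass} hold with $m=r$, and let $Q\in\mathbb{R}^{r\times r}$ be such that $Q^TQ$ is an $\alpha$-approximate solution of \eqref{sdp}. If
\[
\epsilon\le\mathcal{O}\left(\min\left(\frac1r,\alpha^{3/2}\right)\frac{\smin}{\sqrt r}\right),
\]
then SPA applied on $Q\tilde X$ achieves $\err_1\le\mathcal{O}(\epsilon\,\kappa(W)\,\alpha^{-3/2})$.
\end{theorem}

The same paper shows that SPA preconditioned with its own output has error $\mathcal{O}(\epsilon\kappa(W))$, provided that $\epsilon\le\mathcal{O}\big(\smin/(\sqrt r\kappa^2(W))\big)$ \cite[Th.~7]{GM15}.

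Later analyses concern the exact solution $A^*$. Mizutani \cite{M16} allows $m\ge r$ and obtains error $(432\kappa(W)+4)\|N\|_2$ when the spectral norm of the noise satisfies $\|N\|_2\le\smin/(1225\sqrt r)$. Mizutani and Tanaka \cite{MT18} speed up the dimensionality reduction that precedes the SDP. Barbarino and Gillis \cite{BG25} show that an error of order $\epsilon\kb$ is attained, both with the exact SDP and with the SPA-based preconditioning. We know of no improvement of the dependence on $\alpha$ in Theorem~\ref{gm}, and of no lower bound for it. Methods based on linear programming, such as \cite{AGKM,GL14}, are analyzed with other measures of conditioning and are not considered here.

\subsection{Motivation and Contribution of the Paper}

Theorem~\ref{gm} is meant to justify inexpensive solvers for \eqref{sdp}. However, a first-order method such as Khachiyan's \cite{K96}, stopped at tolerance $\eta$, certifies only $\alpha=(1+\eta)^{-r}$. For fixed $\eta$, Theorem~\ref{gm} then requires exponentially small noise. This raises the question of how much is really lost when $\alpha$ is small. We answer it in three parts.

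\begin{enumerate}
\item In Section~\ref{secmain}, we prove the following (Theorem~\ref{main}):
\begin{quote}
If $\epsilon\le\mathcal{O}\big(\min(\alpha,r^{-1/2})\,\smin\big)$, then $\err_s\le\mathcal{O}(\epsilon\,\kb\,\alpha^{-1/s})$ for all $s$. If only $\epsilon\le\mathcal{O}(\smin/\sqrt r)$, then $\err_s\le\mathcal{O}(\epsilon\,\kb\,\alpha^{-36/s})$ for all $s$, however small $\alpha$ is.
\end{quote}
In particular, with $\alpha=(1+\eta)^{-r}$, all but a fraction $\eta$ of the endmembers are recovered with error $\mathcal{O}(\epsilon\kb)$, at noise levels of order $\smin/\sqrt r$.

\item In Section~\ref{sectight}, we show that the noise level $\min(\alpha,r^{-1/2})\smin$ and the factors $\alpha^{-1/s}$, $s\le r/2$, are optimal for preconditioned SPA, up to absolute constants.

\item In Section~\ref{secrec}, we show that any invertible preconditioner can be repaired. A recursive SPA-based preconditioning recovers every endmember with error $\mathcal{O}(\epsilon\kb)$ whenever $\epsilon\le\mathcal{O}(\smin/\sqrt r)$. It takes $\mathcal{O}(nr^2\log r)$ operations and solves no SDP (Theorem~\ref{threc}).
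\end{enumerate}

\section{Sharp Analysis of Approximate SDP Preconditioning}\label{secmain}

The proof of Theorem~\ref{gm} bounds $\kappa(QW)$ and then treats $QN$ as arbitrary noise. We instead keep the noise in the coordinates of the abundances, and regard the preconditioner as a choice of norm. The proof has four steps:
\begin{itemize}
\item Find $r$ data points whose volume nearly determines $\det(A^*)$ (Lemma~\ref{basis}).
\item Describe each step of SPA by a linear functional (Lemma~\ref{step}).
\item Show that the losses of all steps together cost one factor $\mathcal{O}(1/\alpha)$ (Lemma~\ref{hadamard}).
\item When some steps may fail, count the inaccurate ones (Lemma~\ref{count}).
\end{itemize}
Throughout this section, Assumption~\ref{ass} holds with $m=r$, and
\begin{equation}\label{delta}
\delta:=\frac{6\epsilon}{\smin}\le\frac1{2000\sqrt r}.
\end{equation}

\subsection{A Basis of Data Points}

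As in \cite{GV15}, we bound $\det(A^*)$ from below by exhibiting a feasible ellipsoid. As in \cite{M16}, we use noisy columns as a basis. Choosing them to be extreme in each coordinate makes the loss of second order in the noise.

\begin{lemma}\label{basis}
There is an invertible matrix $B$, made of $r$ columns of $\tilde X$, such that
\[
y_j:=B^{-1}\tilde x_j\ \text{ satisfies }\ \|y_j-h_j\|_2\le\delta\ \text{ for all }j,\qquad\text{and}\qquad\det(A^*)\det(B)^2\ge\tfrac12 .
\]
\end{lemma}
\begin{proof}
Let $\delta_0=\delta/6$ and $\hat y_j=W^{-1}\tilde x_j$, so that $\|\hat y_j-h_j\|_2\le\delta_0$. For each $l$, let $j_l$ maximize $\hat y_j(l)$ and let $\tau_l$ be the maximum. Since pure pixels exist, $|\tau_l-1|\le\delta_0$. Hence $h_{j_l}(l)\ge1-2\delta_0$, and the entries of $\hat y_{j_l}$ other than the $l$th form a vector of norm at most $3\delta_0$.

Let $B=[\tilde x_{j_1},\dots,\tilde x_{j_r}]=W(I+E)$. The columns of $E$ have norm at most $4\delta_0$, so $\|E\|_2\le4\delta_0\sqrt r\le1/6$. Thus $B$ is invertible and
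\[
\|y_j-h_j\|_2=\|(I+E)^{-1}(\hat y_j-h_j-Eh_j)\|_2\le\tfrac65\cdot5\delta_0=\delta .
\]

Let $D=\Diag(\tau_1,\dots,\tau_r)$. We claim that $\|D^{-1}\hat y_j\|_2^2\le1+36\delta_0^2$ for all $j$. Let $h_j(l)$ be a largest entry of $h_j$. If $h_j(l)\le1-4\delta_0$, then $\|h_j\|_2^2\le1-4\delta_0$, so $\|\hat y_j\|_2\le1-\delta_0$ and $\|D^{-1}\hat y_j\|_2\le1$. Otherwise, the $l$th entry of $D^{-1}\hat y_j$ lies in $[0,1]$, and the others form a vector of norm at most $5\delta_0/(1-\delta_0)\le6\delta_0$. This proves the claim, so $(WD)^{-T}(WD)^{-1}/(1+36\delta_0^2)$ is feasible for \eqref{sdp}.

Finally, $(WD)^{-1}B=I+G$, where $G$ has zero diagonal and $\|G\|_F^2\le16r\delta_0^2\le1/4$. Since $\tr(G)=0$ and $|\tr(G^p)|\le\|G\|_F^p$ for $p\ge2$, the series of the logarithm gives $\log\det(I+G)\ge-\|G\|_F^2$. Therefore
\[
\det(A^*)\det(B)^2\ge\frac{\det(I+G)^2}{(1+36\delta_0^2)^r}\ge\exp(-68r\delta_0^2)\ge\tfrac12 . \qedhere
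\]
\end{proof}

Let $Y=B^{-1}\tilde X$. Its columns include $e_1,\dots,e_r$, and $Q\tilde X=VY$ with $V=QB$. If $Q^TQ$ is an $\alpha$-approximate solution of \eqref{sdp}, then
\begin{equation}\label{V}
\|Ve_l\|_2\le1\ \text{ for all }l,\qquad\det(V)^2\ge\alpha/2 .
\end{equation}

\subsection{Bounding the Impurity of the Extracted Pixels}

Let $V\in\mathbb{R}^{r\times r}$ be any invertible matrix, and run SPA on $VY$. This produces indices $p_1,\dots,p_r$ and an orthonormal basis $q_1,\dots,q_r$. Define
\[
P_k=I-\sum_{i<k}q_iq_i^T,\quad d_k=\|P_kVy_{p_k}\|_2>0,\quad u_{kl}=P_kVe_l,\quad\rho_{kl}=\|u_{kl}\|_2,\quad f_k=\frac{V^Tq_k}{d_k}.
\]
Let $\pi(k)$ be the index of a largest entry of $f_k$; this map need not be a permutation. Set
\[
t_k=1-h_{p_k}(\pi(k)),\qquad\gamma_k=1-\max\Big(0,\max_{l\ne\pi(k)}f_k(l)\Big),\qquad\xi_k=2t_k+\delta .
\]
We call $t_k$ the \emph{impurity} of the $k$th extracted pixel. By Lemma~\ref{basis},
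\begin{equation}\label{close}
\|y_{p_k}-e_{\pi(k)}\|_2\le\xi_k,\qquad\|y_{p_k}-e_{\pi(k)}\|_1\le2t_k+\delta\sqrt r .
\end{equation}

\begin{lemma}\label{step}
For all $k$ and $l$, and all $i<k$:
\begin{enumerate}
\item[(i)] $f_k^Ty_{p_k}=1$, $\ f_k^Ty_{p_i}=0$, $\ |f_k(l)|\le\rho_{kl}/d_k\le1$, and $\rho_{k+1,l}^2\le\rho_{kl}^2\,(1-f_k(l)^2)$.
\item[(ii)] $f_k(\pi(k))\ge1-\delta\|f_k\|_2\ge0.99$, and $t_k\gamma_k\le\delta\|f_k\|_2$.
\item[(iii)] $|f_k(\pi(i))|\le2t_i+\delta\sqrt r$. In particular, $\pi(k)\ne\pi(i)$ if $t_i\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $f_k^Ty=q_k^TP_kVy/d_k$ for all $y$, and $\rho_{kl}\le d_k$ because $e_l$ is a column of $Y$. The last claim then follows from $\rho_{k+1,l}^2=\rho_{kl}^2-d_k^2f_k(l)^2$.

(ii) By (i), $\|f_k\|_2\le\sqrt r$ and $f_k^Th_{p_k}\ge1-\delta\|f_k\|_2\ge0.99$. Since $h_{p_k}\ge0$ and $\|h_{p_k}\|_1\le1$, the positive number $f_k^Th_{p_k}$ is at most $f_k(\pi(k))$. It is also at most $(1-t_k)+t_k(1-\gamma_k)=1-t_k\gamma_k$.

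(iii) Write $f_k(\pi(i))=f_k^T(e_{\pi(i)}-y_{p_i})$, and use $\|f_k\|_\infty\le1$, \eqref{close} and (ii).
\end{proof}

For a matrix $U$ with independent columns $u_l$, the \emph{Hadamard ratio} is $\Psi(U)=\det(U^TU)/\prod_l\|u_l\|_2^2$. It lies in $(0,1]$, and we set $\Psi=1$ for the empty matrix. The next lemma rests on the following observation. If a step of SPA has impurity of order $w\delta$, then it multiplies the Hadamard ratio of the remaining residuals by a factor of order at least $w$.

\begin{lemma}\label{hadamard}
If $\Psi(V)\ge\beta>0$ and $\delta\le\beta/2000$, then $\pi$ is a permutation and there are $w_1,\dots,w_r\ge1$ such that
\[
t_k\le11\,\delta\,w_k\ \text{ for all }k,\qquad\prod_{k=1}^rw_k\le\frac2\beta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Without the condition $\delta\le\beta/2000$, SPA may extract heavily mixed pixels. We now show that such mistakes spoil few of the other steps. Let
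\[
\omega_k=\|V^Tq_k\|_2^2=d_k^2\|f_k\|_2^2,\qquad J=\#\{k:\omega_k\notin[0.9,1.1]\},\qquad J_\mu=\#\{k:\omega_k\notin[1/\mu,\mu]\}.
\]

\begin{lemma}\label{count}
For every invertible $V$:
\begin{enumerate}
\item[(i)] At most $21J$ steps have $t_k>5\delta$.
\item[(ii)] For every $\mu\ge20$, at most $6\max(J_\mu,25J/\mu)$ steps have $t_k>\mu^6\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call step $k$ \emph{clean} if $\|f_k\|_2^2\le3/2$. At a clean step, $f_k(l)^2\le3/2-0.99^2<(3/4)^2$ for $l\ne\pi(k)$. Hence $\gamma_k\ge1/4$, $t_k\le5\delta$ and $\xi_k\le11\delta$. By Lemma~\ref{step}(iii), $\pi$ is injective on the clean steps.

Let $n_k=r-k+1$, let $b_k$ be the number of steps before $k$ that are not clean, and let
\[
F_k=\|P_kV\|_F^2=\sum_l\rho_{kl}^2=\sum_{i\ge k}\omega_i .
\]
If $i<k$ is clean, then $\rho_{k,\pi(i)}=\|P_kV(e_{\pi(i)}-y_{p_i})\|_2\le11\delta\sqrt{F_k}$. These indices contribute at most $121\delta^2rF_k\le0.01F_k$ to $\sum_l\rho_{kl}^2$. Each of the other $n_k+b_k$ indices contributes at most $d_k^2$. Therefore
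\begin{equation}\label{dk}
d_k^2\ge\frac{0.99\,F_k}{n_k+b_k}.
\end{equation}

(i) We show by induction on $k$ that a step with $n_k\ge20J$ and $\omega_k\le1.1$ is clean. By the induction hypothesis, every earlier step $i$ that is not clean has $\omega_i>1.1$, so $b_k\le J$. Also $F_k\ge0.9(n_k-J)$. Then \eqref{dk} gives $d_k^2\ge0.99\cdot0.9\cdot\frac{19}{21}>0.8$, and $\|f_k\|_2^2\le1.1/0.8<3/2$. Thus at most $20J+J$ steps are not clean.

(ii) Since $t_k\le1$, we may assume that $\mu^6\delta<1$. Let $\nu=\max(J_\mu,25J/\mu)$, and call step $k$ \emph{regular} if $n_k\ge2\nu$ and $\omega_k\le\mu$. At most $3\nu$ steps are not regular. At a regular step,
\[
F_k\ge\frac{n_k-J_\mu}{\mu}\ge\frac{n_k}{2\mu},\qquad n_k+b_k\le n_k+21J\le(1+0.42\mu)\,n_k\le0.47\mu\,n_k .
\]
So $d_k^2\ge\mu^{-2}$ by \eqref{dk}. From $d_k^2\|f_k\|_2^2\le\mu$ and $\|f_k\|_2\ge0.99$ we get $\|f_k\|_2\le\mu^{3/2}$ and $d_k^2\le2\mu$.

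Say that a regular step $k$ \emph{removes} the index $l$ if $f_k(l)\ge1-\mu^{-4}$. In that case Lemma~\ref{step}(i) gives
\[
\rho_{kl}^2\ge d_k^2f_k(l)^2\ge\tfrac12\mu^{-2},\qquad\rho_{k+1,l}^2\le2\mu^{-4}d_k^2\le4\mu^{-3}<\tfrac12\mu^{-2}.
\]
As $\rho_{kl}$ is nonincreasing in $k$, no index is removed twice.

By Lemma~\ref{step}(ii), every regular step removes $\pi(k)$, because $\delta\|f_k\|_2\le\mu^{-9/2}$. If in addition $t_k>\mu^6\delta$, then $\gamma_k\le\mu^{-9/2}$, so the step removes a second index. There are $r$ indices and at least $r-3\nu$ regular steps. Hence at most $3\nu$ regular steps have $t_k>\mu^6\delta$. Adding the steps that are not regular gives $6\nu$.
\end{proof}

\subsection{Robustness of SPA for Every Accuracy of the SDP}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold with $m=r$ and $\epsilon\le\frac{\smin}{12000\sqrt r}$. Let $0<\alpha\le1$, and let $Q\in\mathbb{R}^{r\times r}$ be such that $Q^TQ$ is an $\alpha$-approximate solution of \eqref{sdp}. Then the indices extracted by SPA from $Q\tilde X$ can be matched with the columns of $W$ so that:
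\begin{enumerate}
\item[(a)] $\err_1\le\mathcal{O}(\epsilon\,\kb\,\alpha^{-1})$.
\item[(b)] $\err_s\le\mathcal{O}(\epsilon\,\kb\,\alpha^{-36/s})$ for $1\le s\le r$. In particular, all but at most $\log(1/\alpha)$ endmembers have error $\mathcal{O}(\epsilon\,\kb)$.
\item[(c)] If also $\epsilon\le\frac{\alpha\,\smin}{24000}$, then $\err_s\le529\,\epsilon\,\kb\,\alpha^{-1/s}$ for $1\le s\le r$, and every extracted pixel contains its endmember with abundance at least $0.98$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Condition \eqref{delta} holds, and $V=QB$ satisfies \eqref{V}.

Suppose first that $\epsilon\le\alpha\smin/24000$. Then Lemma~\ref{hadamard} applies with $\beta=\alpha/2$, and every $t_k$ is at most $22\delta/\beta<0.02$. The $s$th largest $w_k$ is at most $(4/\alpha)^{1/s}$, so \eqref{abund} gives
\[
\err_s\le\epsilon+22\,\delta\,(4/\alpha)^{1/s}K(W)\le529\,\epsilon\,\kb\,\alpha^{-1/s}.
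\]
This proves (c), and also (a) and (b) in this case.

Suppose now that $\epsilon>\alpha\smin/24000$. Then (a) holds for every matching, because $\err_1\le\epsilon+2K(W)$ and $K(W)\le24000\,\epsilon\kb/\alpha$.

For (b), note that the $\omega_k$ are the squared row norms of $[q_1,\dots,q_r]^TV$. By \eqref{V} and Hadamard's inequality, $\sum_k\omega_k\le r$ and $\prod_k\omega_k\ge\alpha/2$. With $\varphi(\omega)=\omega-1-\log\omega\ge0$, this gives
\[
\sum_k\varphi(\omega_k)\le L:=\log(2/\alpha).
\]
Let $\mu=10^5(2/\alpha)^{6/s}$. We have $\varphi\ge1/214$ outside $[0.9,1.1]$, and $\varphi\ge\log\mu-1$ outside $[1/\mu,\mu]$. Hence
\[
J_\mu\le\frac L{\log\mu-1},\qquad\frac{25J}\mu\le\frac{5350L}\mu\le\frac L{\log\mu-1},
\]
where the last inequality uses $\mu\ge10^5$. Since $\log\mu-1>6L/s$, Lemma~\ref{count}(ii) shows that fewer than $s$ steps have $t_k>\mu^6\delta$.

By Lemma~\ref{step}(iii), $\pi$ is injective on the steps with $t_k\le1/4$. Extend this restriction to a permutation $\pi'$. Then $1-h_{p_k}(\pi'(k))\le4t_k$ for all $k$, and \eqref{abund} yields
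\[
\err_s\le\epsilon+8\mu^6\delta K(W)=\mathcal{O}(\epsilon\,\kb\,\alpha^{-36/s}).
\]
For the last claim of (b), take $s=\lfloor\log(1/\alpha)\rfloor+1$; there is nothing to prove if this exceeds $r$.
\end{proof}

For example, take $\alpha=r^{-1/2}$. Theorem~\ref{gm} allows noise of order $\smin/r^{3/2}$ and amplifies the error bound by $r^{3/4}$. Theorem~\ref{main}(c) allows noise of order $\smin/r^{1/2}$, and amplifies the bound on the $s$th largest error by only $r^{1/(2s)}$.

\begin{remark}[The case $m>r$]\label{tall}
Let $U_r$ contain the $r$ leading left singular vectors of $\tilde X$, and assume that $\|N\|_2\le\smin/4$. Since $W$ is a submatrix of $\tilde X-N$,
\[
\|(I-U_rU_r^T)W\|_2\le\sigma_{r+1}(\tilde X)+\|N\|_2\le2\|N\|_2,
\]
so $\sigma_{\min}(U_r^TW)\ge\smin/2$. The matrix $U_r^T\tilde X$ satisfies Assumption~\ref{ass} with the same $H$ and $\epsilon$. Our proof bounds abundances, and \eqref{abund} holds in $\mathbb{R}^m$. Hence Theorem~\ref{main} remains valid for the original columns when the SDP and SPA are applied on $U_r^T\tilde X$, with constants changed by a factor of two. Up to constants, the case $\alpha=1$ contains the result of \cite{M16} quoted above.
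\end{remark}

\section{Tightness of the Bounds}\label{sectight}

\subsection{Dependence on $\alpha$}

Our construction is a direct sum of two-by-three matrices in which a mixed pixel is pushed outward. Gillis and Ma \cite[Sec.~5.1]{GM15} use a matrix of this kind to make SPA fail without preconditioning.

\begin{theorem}\label{lower}
Let $1\le s\le r/2$, $0<\alpha\le1$, $\kappa\ge1$ and $\epsilon>0$. There exist a matrix $\tilde X$ satisfying Assumption~\ref{ass} with $m=r$, $\smin=\sqrt2$ and $\kappa(W)=\kappa$, and an $\alpha$-approximate solution $Q^TQ$ of \eqref{sdp}, with the following property. If SPA is applied on $Q\tilde X$ with ties broken by smallest index, then for every matching
\[
\err_s\ge\min\left(\epsilon\,\kappa(W)\,\alpha^{-1/s},\ K(W)/\sqrt2\right).
\]
\end{theorem}
\begin{proof}
Let $\beta=\alpha^{1/s}$, and choose $0<a\le b$ with $a^2+b^2=1$ and $4a^2b^2=\beta$. Let $t=\frac12\min(1,\epsilon/\beta)$, and define $\eta\ge0$ by $b^2(2\eta+\eta^2)=4a^2t(1-t)$. Since $a^2/b^2=\beta/(4b^4)\le\beta$, we have $\eta\le2\beta t\le\epsilon$. Set
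\[
W_0=\begin{pmatrix}\kappa&-\kappa\\1&1\end{pmatrix},\qquad
x_0=W_0\begin{pmatrix}1-t\\t\end{pmatrix}+\begin{pmatrix}0\\\eta\end{pmatrix},\qquad
Q_0=\begin{pmatrix}a/\kappa&0\\0&b\end{pmatrix}.
\]
The columns of $Q_0W_0$ have unit norm, $\det(Q_0W_0)^2=\beta$, and $\|Q_0x_0\|_2^2=a^2(1-2t)^2+b^2(1+\eta)^2=1$.

Let $W$ be block diagonal with $s$ blocks $W_0$ and one block $\sqrt2I_{r-2s}$. Let $Q$ be block diagonal with $s$ blocks $Q_0$ and one block $I_{r-2s}/\sqrt2$. The matrix $\tilde X$ consists of $s$ mixed pixels, namely a copy of $x_0$ in each of the first $s$ blocks, followed by the columns of $W$.

All columns of $Q\tilde X$ have unit norm, so $Q^TQ$ is feasible. Moreover $\det(W^TQ^TQW)=\alpha$, while $\det(W^TA^*W)\le1$ by Hadamard's inequality. Hence $Q^TQ$ is an $\alpha$-approximate solution.

The first $s$ columns of $Q\tilde X$ are orthonormal, so SPA extracts them first. Extracted columns are independent, so in each of the $s$ blocks one column of $W$ is not extracted. That column is at distance at least $2\kappa t$ from the mixed pixel of its block, and at least $\kappa\ge2\kappa t$ from every other extracted column. Therefore $\err_s\ge2\kappa t=\min(\kappa,\epsilon\kappa/\beta)$. Finally, $K(W)=\sqrt{\kappa^2+1}\le\sqrt2\kappa$.
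\end{proof}

For $\alpha=1$, the tightness of the error bound is due to Barbarino and Gillis \cite{BG25}. For $\alpha<1$, the tie-breaking rule can be dispensed with at the cost of a constant factor. To do so, use the construction with $\epsilon/2$ and some $\alpha'\in(\alpha,\min(1,2\alpha))$, then multiply the mixed pixels and divide $Q$ by a number slightly larger than one.

\subsection{The Noise Threshold}

Take $s=1$ and $\epsilon=\alpha=\alpha\smin/\sqrt2$ in Theorem~\ref{lower}. Then $t=1/2$, so SPA extracts an equal mixture of two endmembers.

The restriction in $r$ is necessary for an elementary reason. Let $\mathbf 1\in\mathbb{R}^r$ be the vector of all ones, and take
\[
W=I_r,\qquad H=[I_r,\ \mathbf 1/r],\qquad N=-[\mathbf 1\mathbf 1^T/r,\ 0],\qquad\epsilon=1/\sqrt r .
\]
The first $r$ columns of $\tilde X$ are orthogonal to $\mathbf 1$. For any invertible $Q$, SPA must therefore extract the centroid $\mathbf 1/r$ and omit a pure pixel. This gives $\err_1\ge1/\sqrt2$, although $\epsilon\kb=1/\sqrt r$.

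In both examples, SPA extracts a pixel with no abundance above $1/2$. Together with Theorem~\ref{main}(c), they show that the largest noise level at which every $\alpha$-approximate solution yields a nearly pure pixel for every endmember is
\[
\Theta\left(\min\left(\alpha,\frac1{\sqrt r}\right)\smin\right).
\]

\section{Recursive SPA-based Preconditioning}\label{secrec}

By Theorem~\ref{lower}, a single run of SPA cannot avoid the dependence on $\alpha$. By Lemma~\ref{count}, however, a rough preconditioner already produces many accurate columns, and these can be used to build a better one.

\subsection{Description}

Gillis and Ma \cite[Sec.~4.1]{GM15} mention that SPA-based preconditioning can be applied recursively, and note that their analysis gains nothing from doing so. We add two safeguards to the recursion: a small multiple of the previous matrix is kept, and columns lying far outside the current ellipsoid are added.

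For $M\succ0$, let $\mathrm{Enclose}(M)$ be the result of the following loop:
\begin{quote}
While $\max_j\tilde x_j^TM^{-1}\tilde x_j>2$, choose a maximizer $p$ and set $M\leftarrow M+\tilde x_p\tilde x_p^T$.
\end{quote}
This is the classical greedy step for D-optimal designs and enclosing ellipsoids \cite{W70,K96}. Starting such steps from greedily chosen points is an idea of \cite{KY05}. In Alg.~\ref{rec}, $M^{-1/2}$ denotes any square matrix $Q$ with $Q^TQ=M^{-1}$, for example an inverse Cholesky factor.

\renewcommand{\thealgorithm}{Rec-SPA}
\begin{algorithm}[ht!]
\caption{-- Recursive SPA-based Preconditioning\label{rec}}
\begin{algorithmic}[1]
\REQUIRE $\tilde X$ satisfying Assumption~\ref{ass} with $m=r$, and any invertible $Q_0$ (e.g., $Q_0=I_r$).
\ENSURE Set $\mathcal{K}$ of $r$ indices.
\STATE $\mathcal{K}=\mathrm{SPA}(Q_0\tilde X)$; \ $M=\mathrm{Enclose}\big(\tilde X(:,\mathcal{K})\tilde X(:,\mathcal{K})^T\big)$.
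\FOR{$i=1,\dots,\lceil\log_2r\rceil+5$}
\STATE $\mathcal{K}=\mathrm{SPA}(M^{-1/2}\tilde X)$.
\STATE $M\leftarrow\mathrm{Enclose}\big(M/100+\tilde X(:,\mathcal{K})\tilde X(:,\mathcal{K})^T\big)$.
\ENDFOR
\STATE $\mathcal{K}=\mathrm{SPA}(M^{-1/2}\tilde X)$.
\end{algorithmic}
\end{algorithm}

\subsection{Robustness Analysis}

We keep the notation of Section~\ref{secmain}, fix $\mu=10^5$, and strengthen \eqref{delta} to
\begin{equation}\label{delta2}
(2\mu^6+1)\,\delta\sqrt r\le0.01 .
\end{equation}
Let $Z=B^{-1}MB^{-T}$. Then $\tilde x_j^TM^{-1}\tilde x_j=y_j^TZ^{-1}y_j$, and $V=M^{-1/2}B$ satisfies $V^TV=Z^{-1}$. For a symmetric matrix $S$, define
\[
\ex(S)=\sum_i\big(\lambda_i(S)-1.05\big)_+ ,\qquad\text{and let}\qquad\Phi(Z)=\ex(Z)+\ex(Z^{-1}).
\]
By the monotonicity of eigenvalues, $\ex(S)$ is the least trace of a matrix $R\succeq0$ such that $S\preceq1.05I+R$.

The function $\psi(\lambda)=(\lambda-1.05)_++(1/\lambda-1.05)_+$ is convex on $(0,\infty)$, and $\Phi(Z)=\sum_i\psi(\lambda_i(VV^T))$. The $\omega_k$ are the diagonal entries of $VV^T$ in an orthonormal basis, so $\sum_k\psi(\omega_k)\le\Phi(Z)$ by Jensen's inequality. Hence
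\begin{equation}\label{JPhi}
J\le20\,\Phi(Z),\qquad J_\mu\le\Phi(Z)/(\mu-1.05).
\end{equation}

\begin{lemma}\label{contract}
Assume \eqref{delta2}. If a round of the loop of Alg.~\ref{rec} transforms $Z$ into $Z'$, then its call to $\mathrm{Enclose}$ adds at most $r$ columns, and $\Phi(Z')\le\Phi(Z)/4$.
\end{lemma}
\begin{proof}
Call a step of the SPA run \emph{good} if $t_k\le\mu^6\delta$, and let $b\le r$ be the number of other steps. By Lemma~\ref{count}(ii) and \eqref{JPhi},
\[
b\le3000\,\Phi(Z)/\mu=0.03\,\Phi(Z).
\]
The map $\pi$ is injective on the good steps. Let $T$ be the set of the $b$ indices that these steps miss, and let $Y_g$ contain the columns $y_{p_k}$ of the good steps. By \eqref{close} and \eqref{delta2}, each of these columns is within $0.01$ of $e_{\pi(k)}$ in the $\ell_1$ norm. Likewise, $C=[Y_g,\ I_r(:,T)]$ is within $0.01$ of a permutation matrix in the Frobenius norm, so its singular values lie in $[0.99,1.01]$.

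\emph{At most $b$ columns are added.} Let $\hat Z$ be the current matrix during the call to Enclose, and let $\|y\|_*^2=y^T\hat Z^{-1}y$. This norm can only decrease during the call. Since $Z$ was itself returned by Enclose and $\hat Z\succeq Z/100$, we have $\|y_j\|_*^2\le200$ for all $j$. The $e_l$ are among the $y_j$, so $\|y\|_*\le15\|y\|_1$ for all $y$. Also $\|y_{p_k}\|_*\le1$, because $\hat Z\succeq y_{p_k}y_{p_k}^T$. It follows that
\[
\|e_l\|_*^2\le1.15^2<3/2\qquad\text{for all }l\notin T .
\]

Suppose that the column $y$ is added, with $\tau=\|y\|_*^2\in(2,200]$, and let $f=\hat Z^{-1}y/\tau$. Then $f^Ty=1$, and $|f(l)|\le\|e_l\|_*/\sqrt\tau\le1$ for all $l$, by the Cauchy--Schwarz inequality and the choice of $y$. As in Lemma~\ref{step}(ii), some $l$ has $f(l)\ge1-\delta\sqrt r$. Before the addition, $\|e_l\|_*^2\ge\tau f(l)^2>3/2$, so $l\in T$. By the Sherman--Morrison formula, the addition reduces this quantity to
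\[
\|e_l\|_*^2-\frac{\tau^2f(l)^2}{1+\tau}\le\tau-\frac{\tau^2(1-2\delta\sqrt r)}{1+\tau}\le1+400\,\delta\sqrt r<\frac32 .
\]
Each addition therefore uses a different index of $T$.

\emph{The potential decreases.} The matrix $Z'$ is the sum of $Z/100$, of $Y_gY_g^T\preceq1.01^2I$, and of at most $2b$ matrices $y_jy_j^T$, each of trace at most $(1+\delta)^2\le2$. Since $1.05/100+1.01^2<1.05$,
\[
\ex(Z')\le\ex(Z)/100+4b .
\]
Next, let $S$ be the symmetric positive definite square root of $Z'^{-1}$. Since $Y_gY_g^T\preceq Z'$,
\[
0.99^2Z'^{-1}\preceq SCC^TS\preceq I+\sum_{l\in T}Se_le_l^TS .
\]
The last sum has trace at most $2b$, by the stopping rule of Enclose. As $0.99^{-2}<1.05$, we get $\ex(Z'^{-1})\le3b$. Altogether, $\Phi(Z')\le\Phi(Z)/100+7b\le\Phi(Z)/4$.
\end{proof}

\begin{theorem}\label{threc}
There is an absolute constant $c>0$ such that the following holds. Let Assumption~\ref{ass} hold with $m=r$ and $\epsilon\le c\,\smin/\sqrt r$. Then, for every invertible $Q_0$, Alg.~\ref{rec} uses $\mathcal{O}(nr^2\log r)$ operations and achieves $\err_1\le61\,\epsilon\,\kb$.
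\end{theorem}
\begin{proof}
Choose $c$ so that \eqref{delta2} holds. Consider the SPA run in line~1. By Lemma~\ref{step}(i), $[f_1,\dots,f_r]^TY(:,\mathcal{K})$ is triangular with unit diagonal, and $\|f_k\|_2\le\sqrt r$. Hadamard's inequality gives $\det(Y(:,\mathcal{K}))^2\ge r^{-r}$.

Each addition in Enclose multiplies $\det(Z)$ by more than $3$. After $a$ additions in line~1,
\[
3^ar^{-r}\le\det(Z)\le\left(\frac{\tr(Z)}r\right)^r\le\left(\frac{2(r+a)}r\right)^r\le2^r\exp(a).
\]
So this call stops with $a\le11r\log(2r)$, and then
\[
\Phi(Z)\le\tr(Z)+\tr(Z^{-1})\le2(r+a)+2r\le26r^2 .
\]
By Lemma~\ref{contract}, $\Phi(Z)\le26/1024<1/20$ at the end of the loop. Hence $J=0$ in the last SPA run, by \eqref{JPhi}, and Lemma~\ref{count}(i) gives $t_k\le5\delta$ for all $k$. By Lemma~\ref{step}(iii), $\pi$ is a permutation, and \eqref{abund} gives $\err_1\le\epsilon+10\delta K(W)\le61\epsilon\kb$.

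Since $n\ge r$, factoring $M$, forming $M^{-1/2}\tilde X$ and running SPA cost $\mathcal{O}(nr^2)$ operations. An addition in Enclose costs $\mathcal{O}(nr)$ if $M^{-1}$ and the values $\tilde x_j^TM^{-1}\tilde x_j$ are updated by the Sherman--Morrison formula. There are $\mathcal{O}(\log r)$ rounds and $\mathcal{O}(r\log r)$ additions in total.
\end{proof}

Theorem~\ref{threc} removes $\alpha$ from both the noise condition and the error bound of Theorem~\ref{gm}. It also removes the factor $\kappa^2(W)$ from the noise condition of the one-round method in \cite[Th.~7]{GM15}, at the price of a factor $\mathcal{O}(\log r)$ in the running time.

\section{Conclusion and Further Research}

We have determined, up to absolute constants, the noise threshold and the worst-case error of SPA preconditioned with an $\alpha$-approximate solution of the SDP. The loss caused by a small $\alpha$ is confined to a few endmembers, and logarithmically many further runs of SPA remove it. The following questions remain open:
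\begin{itemize}
\item The constants have not been optimized. Those in Theorem~\ref{main}(b) and in the noise condition of Theorem~\ref{threc} involve a factor $10^{30}$, so these two results describe orders of growth and give no usable numerical thresholds. We have not tested Alg.~\ref{rec} numerically.
\item The best constant that can replace $36$ in Theorem~\ref{main}(b) is at least $1$, by Theorem~\ref{lower}. We do not know its value.
\item We do not know whether Theorem~\ref{threc} holds without the two safeguards.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{MC01} M.C.U. Ara\'ujo, T.C.B. Saldanha, R.K.H. Galv\~ao, T. Yoneyama, H.C. Chame, V. Visani: The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. Chemom. Intell. Lab. Syst. 57(2), 65--73 (2001)
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, A. Moitra: Computing a nonnegative matrix factorization -- provably. In: Proc. STOC, 145--162 (2012)
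\bibitem{BG25} G. Barbarino, N. Gillis: On the robustness of the successive projection algorithm. SIAM J. Matrix Anal. Appl. 46(3), 2140--2170 (2025)
\bibitem{GL14} N. Gillis, R. Luce: Robust near-separable nonnegative matrix factorization using linear optimization. J. Mach. Learn. Res. 15, 1249--1280 (2014)
\bibitem{GM15} N. Gillis, W.-K. Ma: Enhancing pure-pixel identification performance via preconditioning. SIAM J. Imaging Sci. 8(2), 1161--1186 (2015). Numbering follows arXiv:1406.5286
\bibitem{GV14} N. Gillis, S.A. Vavasis: Fast and robust recursive algorithms for separable nonnegative matrix factorization. IEEE Trans. Pattern Anal. Mach. Intell. 36(4), 698--714 (2014)
\bibitem{GV15} N. Gillis, S.A. Vavasis: Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. SIAM J. Optim. 25(1), 677--698 (2015)
\bibitem{K96} L.G. Khachiyan: Rounding of polytopes in the real number model of computation. Math. Oper. Res. 21(2), 307--320 (1996)
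\bibitem{KY05} P. Kumar, E.A. Y{\i}ld{\i}r{\i}m: Minimum-volume enclosing ellipsoids and core sets. J. Optim. Theory Appl. 126(1), 1--21 (2005)
\bibitem{Ma14} W.-K. Ma et al.: A signal processing perspective on hyperspectral unmixing. IEEE Signal Process. Mag. 31(1), 67--81 (2014)
\bibitem{M16} T. Mizutani: Robustness analysis of preconditioned successive projection algorithm for general form of separable NMF problem. Linear Algebra Appl. 497, 1--22 (2016)
\bibitem{MT18} T. Mizutani, M. Tanaka: Efficient preconditioning for noisy separable NMFs by successive projection based low-rank approximations. arXiv:1710.00387 (2017)
\bibitem{W70} H.P. Wynn: The sequential generation of D-optimum experimental designs. Ann. Math. Statist. 41(5), 1655--1664 (1970)
\end{thebibliography}

\appendix

\section{Proof for Lemma~\ref{hadamard}}\label{app}

Let $T_k=\{1,\dots,r\}\setminus\{\pi(1),\dots,\pi(k-1)\}$ and $U_k=[u_{kl}]_{l\in T_k}$. We prove the following by induction on $k=1,\dots,r+1$. The indices $\pi(1),\dots,\pi(k-1)$ are distinct, $U_k$ has independent columns, and there are $w_1,\dots,w_{k-1}\ge1$ such that
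\begin{equation}\label{ind}
t_i\le11\delta w_i\ \ (i<k),\qquad\sum_{i<k}\xi_i^2\le\frac1{100},\qquad\Psi(U_k)\ge\beta\prod_{i<k}w_i\exp(-32\xi_i^2).
\end{equation}
The case $k=1$ is the hypothesis. The case $k=r+1$ gives the lemma, since $\Psi(U_{r+1})=1$ and $\exp(0.32)<2$.

Assume the statement for some $k\le r$. We drop the subscript $k$ from $T,U,f,q,d,t,\gamma,\xi$, and write $j=\pi(k)$, $y=y_{p_k}$ and $S=\{\pi(1),\dots,\pi(k-1)\}$. By \eqref{ind}, $\Psi(U)\ge\beta/2$.

\medskip\noindent\emph{Step 1: the indices already extracted.}
For $i<k$ we have $2t_i\le\xi_i\le1/10$, so $|f(\pi(i))|\le1/2$ by Lemma~\ref{step}(iii). Hence $j\in T$. Moreover, if $\gamma<1/2$, then $f(l^*)=1-\gamma$ for some $l^*\in T\setminus\{j\}$. We also have $|f(\pi(i))|=|f^T(e_{\pi(i)}-y_{p_i})|\le\xi_i\|f\|_2$. Thus $\|f_S\|_2\le\|f\|_2/10$, which implies
\begin{equation}\label{fT}
\|f\|_2\le2\|f_T\|_2 .
\end{equation}

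\noindent\emph{Step 2: a first bound, $\xi\le1/10$.}
If $\gamma\ge1/2$, then $t\le2\delta\sqrt r\le0.001$ by Lemma~\ref{step}(ii).

Suppose that $\gamma<1/2$. Let $\hat u_l=u_{kl}/\rho_{kl}$ for $l\in T$, and let $\lambda_i$ be the eigenvalues of the Gram matrix of these $|T|\ge2$ unit vectors. We have $q^T\hat u_l=f(l)\,d/\rho_{kl}$ with $d/\rho_{kl}\ge1$. Therefore $\|f_T\|_2^2\le\lambda_{\max}$, and so $\|f_T\|_2\le\lambda_{\max}$ because $\lambda_{\max}\ge1$. Both $q^T\hat u_j$ and $q^T\hat u_{l^*}$ are at least $1-\gamma$, so both vectors are within $\sqrt{2\gamma}$ of $q$. Hence
\[
0<\lambda_{\min}\le\tfrac12\|\hat u_j-\hat u_{l^*}\|_2^2\le4\gamma .
\]

As in \cite{GM15}, we bound the condition number using the trace and the determinant. Since $\sum_i(1-\lambda_i)=0$ and $\lambda\exp(1-\lambda)\le1$,
\[
\Psi(U)=\prod_i\lambda_i\exp(1-\lambda_i)\le\lambda_{\min}\lambda_{\max}\exp(2-\lambda_{\max})\le\frac{4\lambda_{\min}}{\lambda_{\max}},
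\]
where the last inequality uses $\lambda^2\exp(2-\lambda)\le4$ for $\lambda\ge0$. With Lemma~\ref{step}(ii) and \eqref{fT}, this gives
\[
t\le\frac{2\delta\|f_T\|_2}\gamma\le\frac{8\delta\lambda_{\max}}{\lambda_{\min}}\le\frac{32\delta}{\Psi(U)}\le\frac{64\delta}\beta\le0.032 .
\]
In both cases, $\xi=2t+\delta\le1/10$.

\medskip\noindent\emph{Step 3: the new Hadamard ratio.}
Let $Y_<=[y_{p_1},\dots,y_{p_{k-1}}]=[e_{\pi(1)},\dots,e_{\pi(k-1)}]+E$, so that $\|E\|_2\le1/10$. Order the rows in $S$ according to $\pi$, and set
\[
g=y-Y_<(I+E_S)^{-1}y_S ,
\]
with $g=y$ if $k=1$. Then $g_S=0$ and $g_T=y_T-E_T(I+E_S)^{-1}y_S$. As $\|y_S\|_2\le\xi$, we have $\|g-e_j\|_2\le\xi+\xi/9\le2\xi$. Since $P_kVY_<=0$, we also have $Ug_T=dq$ and $f^Tg=1$. Define
\[
\theta=g(j)f(j),\qquad\zeta=\|f_{T\setminus\{j\}}\|_2,\qquad a=\prod_{l\in T\setminus\{j\}}\big(1-f(l)^2\big).
\]
Then $\theta\ge0.8\cdot0.99>1/2$, and $f^Tg=1$ gives $\theta\ge1-2\xi\zeta$. Using $\log\theta\ge-2(1-\theta)_+$ for $\theta\ge1/2$, we obtain
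\begin{equation}\label{theta}
\theta^2\ge\exp(-8\xi\zeta)\ge\exp\left(-\zeta^2/2-32\xi^2\right).
\end{equation}

Replace the column $u_{kj}$ of $U$ by $Ug_T=dq$, and project the other columns orthogonally to $q$. Comparing volumes gives
\[
g(j)^2\det(U^TU)=d^2\det(U_{k+1}^TU_{k+1}).
\]
So $U_{k+1}$ has independent columns. By Lemma~\ref{step}(i),
\[
0<\prod_{l\in T\setminus\{j\}}\rho_{k+1,l}^2\le a\prod_{l\in T\setminus\{j\}}\rho_{kl}^2 .
\]
In particular $0<a\le\exp(-\zeta^2)$, and we may define $w_k=\exp(-\zeta^2/2)/a\ge1$. Using $\rho_{kj}/d\ge f(j)$ and \eqref{theta},
\[
\Psi(U_{k+1})\ge\Psi(U)\,\frac{g(j)^2\rho_{kj}^2}{d^2\,a}\ge\Psi(U)\,\frac{\theta^2}a\ge\Psi(U)\,w_k\exp(-32\xi^2).
\]
This is the third inequality of \eqref{ind} for $k+1$.

\medskip\noindent\emph{Step 4: the impurity.}
We claim that $a\le2\gamma\exp(1-\zeta^2)$. If $\gamma\ge1/2$, this follows from $a\le\exp(-\zeta^2)$. Otherwise, the factor of $a$ with index $l^*$ is at most $2\gamma$, and the product of the others is at most $\exp(f(l^*)^2-\zeta^2)\le\exp(1-\zeta^2)$. By \eqref{fT}, $\|f\|_2\le2\sqrt{1+\zeta^2}\le2\exp(\zeta^2/2)$. Hence
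\[
t\le\frac{\delta\|f\|_2}\gamma\le\frac{4\delta\exp(1-\zeta^2/2)}a\le11\delta w_k .
\]
This is the first inequality of \eqref{ind} for $k+1$.

\medskip\noindent\emph{Step 5: closing the induction.}
By \eqref{ind} and Step~2, $\sum_{i\le k}\xi_i^2\le1/50$. Since $\Psi(U_{k+1})\le1$, Step~3 gives $\prod_{i\le k}w_i\le\exp(0.64)/\beta\le2/\beta$. Numbers $w_i\ge1$ satisfy $\sum_{i\le k}w_i^2\le k-1+\prod_{i\le k}w_i^2$, and we have $\xi_i\le23\delta w_i$. Therefore
\[
\sum_{i\le k}\xi_i^2\le529\,\delta^2\left(r+\frac4{\beta^2}\right)\le\frac{529\cdot5}{2000^2}<\frac1{100}.
\]
This is the second inequality of \eqref{ind} for $k+1$, and the induction is complete. \qed

\end{document}
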